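\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}

\title{Operator ordering in Wasserstein--Fisher--Rao splitting:\\ comparison with the exact flow for all step sizes and horizons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Crucinio and Pathiraja showed that one sufficiently short Wasserstein (W) step followed by a Fisher--Rao (FR) step ends closer to the target than the exact Wasserstein--Fisher--Rao (WFR) flow, for a class of strongly log-concave targets and under a covariance inequality. We prove comparisons that hold for every step size, every number of steps and both orderings, without log-concavity. For general targets with a bounded Hessian and a log-Sobolev inequality, the sign of one third moment decides the comparison after a burn-in: one ordering beats the exact flow at every step and the other loses at every step. With a Langevin burn-in this moment is nonzero for an open and dense set of targets and initial laws. For an explicit class of radial and product targets, neither a burn-in nor a covariance assumption is needed, and all $f$-divergences are ordered.
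\end{abstract}

\tableofcontents

\section{Introduction}

Sampling from a density $\pi\propto e^{-V_\pi}$ on $\R^d$ whose normalising constant is unavailable is a basic problem of computational statistics. Many algorithms discretise a gradient flow of the Kullback--Leibler (KL) divergence. In the Wasserstein geometry this flow is the law of the Langevin diffusion \cite{JKO}. In the Fisher--Rao geometry it is a birth--death dynamics, which reweights mass without moving it. The WFR flow $\mu_t$ runs both mechanisms at once.

Convergence of the WFR flow was studied in \cite{LLN,LSW}, and its rate was conjectured in \cite{DP} to be the sum of the W and FR rates. For a class of $\alpha_\pi$-strongly log-concave targets, \cite{CP26} proves decay at rate $1+\alpha_\pi$ of the symmetrised divergence $J(\mu,\pi)=\KL(\mu\|\pi)+\KL(\pi\|\mu)$.

Implementations alternate W and FR steps of some length $\gamma$. Write $\nu_n$ for the iterates when W comes first (W-FR) and $\eta_n$ when FR comes first (FR-W). Crucinio and Pathiraja \cite{CP} discovered that the splitting error can help. For Gaussian $\pi$ and $\mu_0$ they compute the limiting ratio of the split and exact divergences \cite[Proposition 3.2]{CP}. Their result beyond Gaussians is \cite[Proposition 4.2]{CP}. It assumes strong log-concavity of $\pi$ and $\mu_0$, further curvature conditions, and that the iterates $\nu$ satisfy
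\begin{equation}\label{eq:cov}
\Cov_{\tilde\nu_\tau}\Big(\log\frac\nu\pi,\Big|\nabla\log\frac\nu\pi\Big|^2\Big)<0,\qquad \tilde\nu_\tau\propto\nu^{1-\tau}\pi^\tau,\quad \tau\in[0,1].
\end{equation}
It gives an upper bound on $J(\nu_n,\pi)$ with exponent $1+\alpha_\pi$, and the inequality $J(\nu_1,\pi)<J(\mu_\gamma,\pi)$ for small $\gamma$. Only the second statement compares the two dynamics, and it concerns one short step of one ordering. We know of no other comparison outside the Gaussian case.

This paper makes the following contributions.
\begin{itemize}
\item For an explicit class of targets in every dimension, some of them not log-concave, we prove
\begin{equation}\label{eq:goal}
J(\nu_n,\pi)<J(\mu_{n\gamma},\pi)<J(\eta_n,\pi)\qquad\text{for all }\gamma>0\text{ and all }n\ge1
\end{equation}
for concentrated initial laws, and the reverse for diffuse ones. The relative gain does not vanish as $n\to\infty$ (Theorem~\ref{thm:global}).
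\item For general targets we identify a third moment whose sign, when it is nonzero, decides between \eqref{eq:goal} and its reverse after a burn-in. Condition \eqref{eq:cov}, checked once, is then necessary and sufficient for \eqref{eq:goal} (Theorem~\ref{thm:main}). With a Langevin burn-in the moment is generically nonzero (Proposition~\ref{prop:generic}).
\item We extend the one-step inequality of \cite{CP} to both orderings without log-concavity (Proposition~\ref{prop:short}). We also show that both schemes converge with exponent $2(1+\lambda)\ge2(1+\alpha_\pi)$ for every step size, where $\lambda$ is the spectral gap (Proposition~\ref{prop:rate}).
\end{itemize}

The starting point is that all three dynamics solve one viscous Hamilton--Jacobi equation and differ only in a scalar coefficient. With the Laplacian in place of the Langevin generator, this is the Parisi equation of spin glass theory, where differentiation in the coefficient is a standard tool \cite{Pan,AC}. Our use of monotone functions and Chebyshev's inequality in Theorem~\ref{thm:global} follows Panchenko's treatment of even convex data \cite{Pan}; see also \cite{Chen}. The use of hypercontractivity for Hamilton--Jacobi equations goes back to \cite{BoGL}. The third moment of the first eigenfunction also appears in Rothaus's work on log-Sobolev constants \cite{Rot}.

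\paragraph*{Notation}
Let $\cL=\Delta-\nabla V_\pi\cdot\nabla$ and $P_t=e^{t\cL}$. Norms $\|\cdot\|_p$ and the inner product $\langle\cdot,\cdot\rangle$ refer to $\pi$, and $\bar f=f-\E_\pi f$. We set $g_0=\log(\mu_0/\pi)$. Throughout, $D(\rho)$ stands for either $\KL(\rho\|\pi)$ or $\KL(\pi\|\rho)$. Every inequality for $D$ holds for both choices, and hence for $J$.

\section{Operator Splitting as a Hamilton--Jacobi Equation}

The WFR flow solves
\begin{equation}\label{eq:wfr}
\partial_t\mu_t=\nabla\cdot\Big(\mu_t\nabla\log\frac{\mu_t}\pi\Big)-\mu_t\Big(\log\frac{\mu_t}\pi-\KL(\mu_t\|\pi)\Big).
\end{equation}
By a solution we mean a curve of positive probability densities, classical for $t>0$, that attains $\mu_0$ in $L^1$ and has locally bounded $\KL(\mu_t\|\pi)$. On the ratio $u=\mu/\pi$, a W step acts by $u\mapsto P_\gamma u$. An FR step acts by $u\mapsto u^{e^{-\gamma}}$ followed by normalisation. As in \cite{CP}, both steps are evaluated exactly, and we keep the standing assumption of that paper.

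\begin{assumption}\label{ass:lsi}
The potentials of $\pi$ and $\mu_0$ are $C^2$ with bounded Hessians, and both measures satisfy a log-Sobolev inequality (LSI). We write $L_\pi=\sup\|\nabla^2V_\pi\|$, and the LSI for $\pi$ as $\KL(\mu\|\pi)\le\frac{\lambda_\pi}2\E_\mu|\nabla\log(\mu/\pi)|^2$.
\end{assumption}

This assumption is in force everywhere. It implies $|\nabla g_0|\le C(1+|x|)$. Since an LSI gives Gaussian tails, there is $\delta\in(0,1)$ with
\begin{equation}\label{eq:delta}
\E_\pi\big[e^{(1+\delta)g_0}+e^{-\delta g_0}\big]<\infty .
\end{equation}

A \emph{step schedule} is a nonincreasing right-continuous function $a:[0,\infty)\to(0,1]$ that takes finitely many values on bounded intervals. We put $a(0-)=1$. Define $h=h^a$ by $h_0=g_0$ and, whenever $a\equiv m$ on $[s,t)$,
\begin{equation}\label{eq:rec}
h_t=\frac1m\log P_{t-s}e^{mh_s},\qquad Q_{s,t}w:=\frac{P_{t-s}(e^{mh_s}w)}{P_{t-s}e^{mh_s}}.
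\end{equation}
The Markov operators $Q_{s,t}$ extend to all $s\le t$ by $Q_{s,t}=Q_{r,t}Q_{s,r}$. Away from the jumps of $a$,
\begin{equation}\label{eq:hj}
\partial_th=\cL h+a(t)|\nabla h|^2 .
\end{equation}
The law proportional to $\pi e^{a(t)h_t}$ follows the W flow while $a$ is constant. At a jump it makes an FR step of length $\log(a(t-)/a(t))$. Step schedules therefore encode all arrangements of W and FR steps. The two standard schemes correspond to
\[
a^+_\gamma(t)=e^{-\gamma\lfloor t/\gamma\rfloor}\ \ge\ e^{-t}\ \ge\ a_\gamma^-(t)=e^{-\gamma}a^+_\gamma(t).
\]
The next two propositions are proved in Appendix~\ref{app:var}.

\begin{proposition}\label{prop:rep}
\textbf{Common representation.} With $T=n\gamma$,
\[
\nu_n\propto\pi\exp\big(e^{-T}h_T^{a_\gamma^+}\big),\qquad \eta_n\propto\pi\exp\big(e^{-T}h_T^{a_\gamma^-}\big).
\]
As $\gamma$ is repeatedly halved, $h_t^{a_\gamma^+}$ decreases and $h_t^{a_\gamma^-}$ increases a.e.\ to a common limit $h_t$. The curve $\mu_t\propto\pi\exp(e^{-t}h_t)$ is the unique solution of \eqref{eq:wfr}.
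\end{proposition}

A \emph{schedule} is defined like a step schedule, except that it may be a multiple of $e^{-t}$ on finitely many intervals. We then define $h^a$ as the decreasing limit obtained by replacing these pieces by dyadically refined upper staircases. Decreasing limits commute with each other and with \eqref{eq:rec}. So on such a piece the law proportional to $\pi e^{a(t)h_t}$ follows the exact WFR flow.

\begin{proposition}\label{prop:var}
\textbf{Variational formula.} Let $a\ge b$ be step schedules, $T>0$ and $0<\theta\le b(T-)$. Write $\rho^a\propto\pi e^{\theta h_T^a}$. Let a superscript $\sigma\in[0,1]$ refer to the schedule $b+\sigma(a-b)$. Then
\begin{align}
h^a_T-h^b_T&=\int_0^1\!\!\int_0^T(a-b)(s)\,Q^\sigma_{s,T}|\nabla h^\sigma_s|^2\,ds\,d\sigma,\label{eq:varh}\\
D(\rho^a)-D(\rho^b)&=\theta^2\int_0^1\!\!\int_0^T(a-b)(s)\,K^\sigma(s,T)\,ds\,d\sigma .\label{eq:varD}
\end{align}
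Here $K(s,T)=\langle Q_{s,T}|\nabla h_s|^2,\Xi\rangle$ and, with $u=\rho/\pi$,
\[
\Xi=u\,(h_T-\E_\rho h_T)\ \text{ if }D=\KL(\cdot\|\pi),\qquad \Xi=(u-1)/\theta\ \text{ if }D=\KL(\pi\|\cdot).
\]
\end{proposition}

In both cases $K$ is a covariance. The formulae of \cite[Section 2]{CP} describe one step, and are much less tractable for FR-W than for W-FR. Formula \eqref{eq:varD} covers any number of steps and treats the two orderings alike.

\section{Splitting \& convergence speed: radial and product targets}

We begin with a class in which $K$ has one sign at all times.

\begin{assumption}\label{ass:block}
After a rigid motion, $x=(x_1,\dots,x_k)\in\R^{d_1}\times\dots\times\R^{d_k}$ with $V_\pi=\sum_jv_j(r_j)$ and $g_0=\sum_jf_j(r_j)$. Each block is of one of two types:
\begin{enumerate}[label=(\alph*)]
\item $r_j=|x_j|$, and the drift $\beta_j(r)=(d_j-1)/r-v_j'(r)$ is convex on $(0,\infty)$;
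\item $d_j=1$, $r_j=x_j$, and the drift $\beta_j=-v_j'$ is convex and not affine on $\R$.
\end{enumerate}
\end{assumption}

\begin{thm}\label{thm:global}
\textbf{Comparison from the first step.} Let Assumption~\ref{ass:block} hold and $\mu_0\ne\pi$. Suppose every $f_j$ is concave and nonincreasing.
\begin{enumerate}[label=(\roman*)]
\item For every $\gamma>0$ there is $\varepsilon>0$ such that, for all $n\ge1$,
\[
0<(1+\varepsilon)D(\nu_n)\le D(\mu_{n\gamma})\le(1-\varepsilon)D(\eta_n).
\]
\item For every convex $F$, the divergence $D_F(\rho)=\E_\pi F(\rho/\pi)$ satisfies $D_F(\nu_n)\le D_F(\mu_{n\gamma})\le D_F(\eta_n)$. More generally, $D_F(\rho^a)\le D_F(\rho^b)$ in the setting of Proposition~\ref{prop:var}.
\end{enumerate}
If every $f_j$ is convex and nondecreasing, the same holds with $\nu_n,\eta_n$ exchanged and $\rho^a,\rho^b$ exchanged.
\end{thm}

The proof is in Appendix~\ref{app:global}. If all blocks are of type (a), then $\mu_0=\mathcal N(0,s^2I)$ falls in the first case when $s^{-2}\ge L_\pi$, and in the second when $s^{-2}I\preceq\nabla^2V_\pi$. Examples are
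\[
V_\pi(x)=\sum_i\Big(\frac{x_i^2}{2c_i}+A_i\log\cosh x_i\Big),\quad c_i>0,\ A_i\ge0,\qquad\text{and}\qquad
V_\pi(x)=\frac{|x|^2}2-A\sqrt{1+|x|^2},\quad A\le2(d-1).
\]
For the second, $r^3\beta''(r)=2(d-1)-3Ar^4(1+r^2)^{-5/2}\ge0$. When $A>1$ this target is not log-concave, and its modes form a sphere.

Since $a^+_{k\gamma}\ge a^+_\gamma$, part (ii) shows that in the first case it pays to group $k$ consecutive W steps before $k$ consecutive FR steps. This effect was observed numerically for a Gaussian in \cite[Figure 3.2]{CP}. Among all arrangements with given total W and FR times, doing all the W steps first is best and doing them last is worst.

\section{Convergence speed for general targets}

From now on only Assumption~\ref{ass:lsi} is imposed.

\subsection{Short horizons}

Put $\mathcal R_D=\Cov_{\mu_0}(g_0,|\nabla g_0|^2)$ if $D=\KL(\cdot\|\pi)$, and $\mathcal R_D=\E_{\mu_0}|\nabla g_0|^2-\E_\pi|\nabla g_0|^2$ if $D=\KL(\pi\|\cdot)$.

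\begin{proposition}\label{prop:short}
\textbf{Short horizons, both orderings.} As $n\gamma\to0$,
\[
D(\nu_n)-D(\mu_{n\gamma})=\tfrac12n\gamma^2(\mathcal R_D+o(1)),\qquad D(\eta_n)-D(\mu_{n\gamma})=-\tfrac12n\gamma^2(\mathcal R_D+o(1)).
\]
In particular, if $\mu_0$ satisfies \eqref{eq:cov}, then $D(\nu_n)<D(\mu_{n\gamma})<D(\eta_n)$ whenever $n\gamma$ is small enough.
\end{proposition}

The proof is in Appendix~\ref{app:short}. The case $n=1$ contains the one-step inequality of \cite[Proposition 4.2]{CP}, whose proof also uses \eqref{eq:cov} at $\mu_0$. Two natural strengthenings are false.

\begin{rem}
It is suggested in \cite[Section 4.2]{CP} that strong concavity of $g_0$ should give \eqref{eq:cov}, and that W-FR should win when $\mu_0$ has smaller variance than $\pi$. Take $\pi=\mathcal N(0,1)$ and $f=-x+3(x-1)_+$. With $p=\int_1^\infty\pi$ and $\varphi=\pi(1)$,
\[
\Cov_\pi(f,f'^2)=3\big(3(\varphi-p)(1-p)-\varphi\big)\approx-0.095 .
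\]
The sign persists if we mollify $f$ and add a small positive multiple of $x^2$. For $\mu_0\propto\pi e^{-\epsilon f}$, the function $g_0$ is then strongly concave, so $\mu_0$ has variance less than $1$. But $\mathcal R_D=-\epsilon^3\Cov_\pi(f,f'^2)+O(\epsilon^4)>0$ for small $\epsilon$, and W-FR is initially slower than the exact flow.
\end{rem}

\begin{rem}\label{rem:burn}
Condition \eqref{eq:cov} at $\mu_0$ does not imply \eqref{eq:goal}. Take Gaussians in $\R^2$ with $C_\pi=\mathrm{diag}(c_1,c_2)$, $c_1>c_2$, and a non-diagonal $C_0$ with $\mathrm{sym}(C_\pi C_0^{-1})\succ I$. Then \eqref{eq:cov} holds for all means \cite[Lemma C.1]{CP}. Put $E=C_0-C_\pi$ and $\ell(y)=(1+E_{22}y,-E_{12}y)\cdot(m_0-m_\pi)$. By \cite[Proposition 3.2(iii)]{CP}, $\KL(\nu_n\|\pi)/\KL(\mu_{n\gamma}\|\pi)$ tends to $C\ell(y)^2/\ell(y')^2$, where $C>0$ and $y\ne y'$ do not depend on the means. The two linear forms in $m_0-m_\pi$ are independent because $E_{12}\neq0$. So the limit can be any positive number.
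\end{rem}

\subsection{All step sizes and all horizons}

Fix a group $G$ of isometries preserving $\pi$ and $\mu_0$; the trivial group is always allowed. The spectrum of $-\cL$ is discrete. Let $\lambda$ be its smallest nonzero eigenvalue on $G$-invariant functions, and let $\Pi$ be the projection onto the corresponding invariant eigenspace. Then $\lambda\ge1/\lambda_\pi$, and $\lambda\ge\alpha_\pi$ if $\pi$ is $\alpha_\pi$-strongly log-concave.

\begin{proposition}\label{prop:rate}
\textbf{Asymptotic profile.} There is $\kappa>0$ with the following property. For every schedule $a$ there is $\Phi^a$ in the range of $\Pi$ such that, for all $p<\infty$, $t\ge t_p$ and $\theta\in(0,1]$, with $\rho\propto\pi e^{\theta h^a_t}$,
\begin{equation}\label{eq:profile}
\|e^{\lambda t}\bar h^a_t-\Phi^a\|_p+\|e^{\lambda t}\nabla h_t^a-\nabla\Phi^a\|_p+\Big|\theta^{-2}e^{2\lambda t}D(\rho)-\tfrac12\|\Phi^a\|_2^2\Big|\le C_pe^{-\kappa t}.
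\end{equation}
Also $\|\Phi^a\|_p\le C_p$, and the constants $t_p,C_p$ do not depend on $a$. In particular
\[
J(\nu_n,\pi)+J(\eta_n,\pi)\le Ce^{-2(1+\lambda)n\gamma},
\]
with $C$ independent of $n$ and $\gamma$.
\end{proposition}

The proof is in Appendix~\ref{app:long}. The exponent is at least twice that of \cite[Proposition 4.2]{CP}, although our prefactor is not explicit. The exponent is attained whenever $\Phi^a\ne0$. If the exact flow has a profile $\Phi\neq0$, then $D(\nu_n)/D(\mu_{n\gamma})\to\|\Phi^{a^+_\gamma}\|_2^2/\|\Phi\|_2^2$, and likewise for FR-W. This extends the Gaussian limit of \cite{CP}.

By Remark~\ref{rem:burn}, a general criterion based on \eqref{eq:cov} cannot apply from time zero. We therefore fix a \emph{burn-in schedule} $c$ and write $\rho_t\propto\pi e^{c(t)h^c_t}$. The choice $c(t)=e^{-t}$ is the exact flow, $c=a^+_{\gamma'}$ is a split scheme, and $c\equiv1$ is the Langevin diffusion.

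\begin{thm}\label{thm:main}
\textbf{Comparison for general targets.} Suppose $\Phi=\Phi^c\neq0$, and put $S=\lambda\,\E_\pi[\Phi^3]/\E_\pi[\Phi^2]$. Start both split schemes and the exact flow from $\rho_t$. Then, as $t\to\infty$ and uniformly in $\gamma>0$ and $n\ge1$,
\begin{align*}
\frac{D(\nu_n)}{D(\mu_{n\gamma})}&=1+\big(S+O(e^{-\kappa t})\big)\,c(t)e^{-\lambda t}\int_0^{n\gamma}\big(a^+_\gamma(s)-e^{-s}\big)e^{-\lambda s}ds,\\
\frac{D(\eta_n)}{D(\mu_{n\gamma})}&=1-\big(S+O(e^{-\kappa t})\big)\,c(t)e^{-\lambda t}\int_0^{n\gamma}\big(e^{-s}-a^-_\gamma(s)\big)e^{-\lambda s}ds .
\end{align*}
If $S<0$, there is $t_0$ such that for every $t\ge t_0$ the law $\rho_t$ satisfies \eqref{eq:cov} and
\[
D(\nu_n)<D(\mu_{n\gamma})<D(\eta_n)\qquad\text{for all }\gamma>0,\ n\ge1 .
\]
If $S>0$, the same holds with these inequalities and \eqref{eq:cov} reversed.
\end{thm}

\begin{proof}
Lemma~\ref{lem:K} shows that, uniformly over step schedules $a$, over $\theta\le1$ and over $T\ge s$,
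\begin{equation}\label{eq:K}
K(s,T)=e^{-\lambda(2T+s)}\Big(\tfrac\lambda2\E_\pi[(\Phi^a)^3]+O(e^{-\kappa s})\Big)\qquad\text{as }s\to\infty.
\end{equation}
The three dynamics have schedules equal to $c$ on $[0,t)$. Afterwards they equal $c(t)a^+_\gamma(\cdot-t)$, $c(t)e^{-(\cdot-t)}$ and $c(t)a^-_\gamma(\cdot-t)$. In all three cases $T=t+n\gamma$ and $\theta=c(t)e^{-n\gamma}$.

Let $a\ge b$ be two consecutive schedules in this list. Replace their exponential pieces by upper staircases, using the same ones on $[0,t)$ and step $2^{-j}\gamma$ afterwards. This preserves $a\ge b$. The function $h^\sigma_t$ does not depend on $\sigma$, and it tends to $h_t^c$ in every $L^p$ as the staircases are refined. For fine staircases, \eqref{eq:profile} therefore gives $\|\Phi^\sigma-\Phi\|_3\le Ce^{-\kappa t}$ for all $\sigma$.

Insert \eqref{eq:K} into \eqref{eq:varD}, use $a-b\ge0$, and pass to the limit in the staircases. We obtain
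\[
D(\rho^a)-D(\rho^b)=\theta^2e^{-2\lambda T}\Big(\tfrac\lambda2\E_\pi[\Phi^3]+O(e^{-\kappa t})\Big)\int_t^T(a-b)(s)e^{-\lambda s}ds .
\]
By \eqref{eq:profile}, $D(\mu_{n\gamma})=\frac12\theta^2e^{-2\lambda T}(\E_\pi[\Phi^2]+O(e^{-\kappa t}))$. Division gives both expansions. The two integrals in the statement are positive, so the strict inequalities follow.

Finally, take $\nu=\rho_t$ in \eqref{eq:cov}. The density $\tilde\nu_\tau/\pi$ tends to $1$ in $L^2$, uniformly in $\tau$. By \eqref{eq:profile} the covariance equals $c(t)^3e^{-3\lambda t}(\langle\Phi,|\nabla\Phi|^2\rangle+o(1))$. Integration by parts gives
\begin{equation}\label{eq:cube}
\langle\Phi,|\nabla\Phi|^2\rangle=\tfrac12\langle\Phi^2,-\cL\Phi\rangle=\tfrac\lambda2\E_\pi[\Phi^3],
\end{equation}
which completes the proof.
\end{proof}

By \eqref{eq:profile}, a nonzero $S$ has the sign of the limiting skewness of $\log(\rho_t/\pi)$. So W should come first when this log-ratio is negatively skewed, and FR when it is positively skewed. The two integrals increase with $n$, so the relative gain persists.

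For the Langevin burn-in, expanding $h_t=\log P_t(\mu_0/\pi)$ gives $\Phi=\Pi(\mu_0/\pi)$. If $\lambda$ is simple with normalised eigenfunction $\phi$, this reads
\[
S=\lambda\,\E_{\mu_0}[\phi]\,\E_\pi[\phi^3].
\]
The next result, proved in Appendix~\ref{app:generic}, shows that $S\ne0$ is typical.

\begin{proposition}\label{prop:generic}
\textbf{Non-degeneracy.}
\begin{enumerate}[label=(\roman*)]
\item Let $c\equiv1$ and let $G$ be trivial. For any $\pi$ and $\mu_0$ in any dimension, there is an open and dense set of $(W,W_0)\in C_b^2(\R^d)^2$ such that the target $\propto\pi e^W$ and the initial law $\propto\mu_0e^{W_0}$ have $\Phi\ne0$ and $S\ne0$.
\item Let $d=1$, $G=\{\pm1\}$, and let $\pi$ be even and unimodal. If $g_0$ is even, nonconstant and nonincreasing in $|x|$, then $\Phi\ne0$ and $S<0$ for every burn-in schedule. If $g_0$ is instead nondecreasing in $|x|$, then $S>0$.
\end{enumerate}
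\end{proposition}

\section{Conclusion \& Future Work}

The order of the W and FR steps enters the dynamics only through the coefficient in \eqref{eq:hj}. This reduces the comparison with the exact flow to the sign of the kernel $K$. We determined the sign at all times for a class of radial and product targets, and at short and long times for general targets. The speed-up found in \cite{CP} is therefore not confined to Gaussians, to log-concave targets or to a single short step.

Several questions remain. The burn-in time in Theorem~\ref{thm:main} is not explicit, and the relative gain after it is of order $c(t)e^{-\lambda t}$. The theorem does not decide the case $S=0$, which occurs for instance when $\pi$ is centrally symmetric and $\Phi$ is odd. We have also not treated the error made in approximating the W and FR steps themselves.

\appendix

\section{Proofs of the representation and variational formulae}\label{app:var}

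\subsection{Auxiliary results}

We use the following standard properties of $P_t$.
\begin{enumerate}[label=(P\arabic*)]
\item\label{P1} \emph{Hypercontractivity} \cite[Theorem 5.2.3]{BGL} \emph{and its reverse} \cite{MOS}. Suppose $|q-1|\le e^{2t/\lambda_\pi}|p-1|$. Then $\|P_tf\|_q\le\|f\|_p$ if $1<p\le q$, and $\|P_tf\|_q\ge\|f\|_p$ if $q\le p<1$ and $f>0$.
\item\label{P2} \emph{Gradient bounds} \cite[Theorems 4.7.2 and 5.5.2]{BGL}. For $t$ in a bounded interval and $v>0$,
\[
|\nabla P_tf|^2\le \frac Ct P_t(f^2),\qquad \frac{|\nabla P_tv|^2}{P_tv}\le \frac Ct\big(P_t(v\log v)-P_tv\log P_tv\big).
\]
Differentiating the Langevin diffusion in its starting point gives $|\nabla P_tf-P_t\nabla f|\le(e^{L_\pi t}-1)P_t|\nabla f|$ for $f\in W^{1,1}(\pi)$.
\item\label{P3} \emph{Spectrum.} The LSI and Rellich's theorem make $H^1(\pi)\subset L^2(\pi)$ compact, so the spectrum is discrete. By \ref{P1} and \ref{P2}, eigenfunctions and their gradients lie in every $L^p$. Let $\lambda'>\lambda$ be the next invariant eigenvalue and $\kappa=\min(\lambda/4,\lambda'-\lambda)$. By \ref{P1}, for invariant $f$ and $p\ge2$,
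\[
\|e^{\lambda t}P_t\bar f-\Pi f\|_p\le C_pe^{-\kappa t}\|\bar f\|_p .
\]
\item\label{P4} \emph{Interpolation identity.} If $F\in C^2(0,\infty)$ is convex, $v>0$ and $v,F(v)\in L^1(\pi)$, then
\[
P_tF(v)-F(P_tv)=\int_0^tP_{t-s}\big(F''(P_sv)|\nabla P_sv|^2\big)ds .
\]
This is It\^o's formula for the uniformly integrable submartingale $F(P_{t-r}v(X_r))$, where $X$ is the Langevin diffusion.
\end{enumerate}

\begin{lemma}\label{lem:apriori}
There is $B$ such that, for every step schedule and all $s\le t$,
\begin{gather}
\E_\pi e^{qh_t}\le e^{B|q|}\qquad\text{for }-\delta e^{2t/\lambda_\pi}\le q\le a(t-)+\delta e^{2t/\lambda_\pi},\label{eq:mom}\\
P_{t-s}h_s\le h_t\le\log P_{t-s}e^{h_s},\label{eq:sand}\\
|\nabla h_t-Q_{s,t}\nabla h_s|\le(e^{L_\pi(t-s)}-1)\,Q_{s,t}|\nabla h_s| .\label{eq:grad}
\end{gather}
Moreover, $h_t$ is nondecreasing in the schedule, and $Q_{s,t}|\nabla h_s|^2$ has a finite exponential moment.
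\end{lemma}

\begin{proof}
By Jensen's inequality, $m^{-1}\log P_te^{mf}$ is nondecreasing in $m$ and in $f$, and is at least $P_tf$. This gives the monotonicity and \eqref{eq:sand}.

Let $N_t(q)=q^{-1}\log\E_\pi e^{qh_t}$, which is nondecreasing in $q$. Where $a\equiv m$, we have $N_t(q)=m^{-1}\log\|e^{mh_t}\|_{q/m}$. By \ref{P1}, on such an interval $N_t(m+\delta e^{2t/\lambda_\pi})$ is nonincreasing in $t$ and $N_t(-\delta e^{2t/\lambda_\pi})$ is nondecreasing. At a jump $m$ decreases. Hence \eqref{eq:mom} follows from \eqref{eq:delta}.

If $a\equiv m$ on $[s,t)$ and $v=e^{mh_s}$, then \ref{P2} and Jensen's inequality give
\[
|\nabla h_t|^2\le C_{m,s,t}\big(\log P_{t-s}(v^{1+\delta})-(1+\delta)mh_t\big).
\]
So $|\nabla h_t|^2$ has an exponential moment, as does $|\nabla g_0|^2$. The operator $Q_{s,t}$ preserves this property, because $\epsilon Q_{s,t}w\le\log P_{t-s}(ve^{\epsilon w})-mh_t$. In particular $v\in W^{1,1}(\pi)$. The last bound in \ref{P2} is then \eqref{eq:grad} on one interval, and the general case follows by composition.
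\end{proof}

We also need a Feynman--Kac formula. Let $X$ be the stationary Langevin diffusion and $Y_r=h_r(X_r)$. Let $s=r_0<\dots<r_N=t$ with $a\equiv m_k$ on $[r_{k-1},r_k)$, and put $m_{N+1}=0$. Reversibility and \eqref{eq:rec} give
\begin{equation}\label{eq:FK}
Q_{s,t}w(x)=\E[M_{s,t}\,w(X_s)\mid X_t=x],\qquad
\log M_{s,t}=\sum_{k=1}^Nm_k(Y_{r_{k-1}}-Y_{r_k})=\sum_{k=1}^N(m_k-m_{k+1})(Y_s-Y_{r_k}).
\end{equation}
The weights in the last sum are nonnegative and add up to at most $1$. This is why our estimates do not depend on the number of steps.

\subsection{Proof of Proposition~\ref{prop:rep}}

The formulae for $\nu_n$ and $\eta_n$ follow from \eqref{eq:rec} by induction. The remaining argument uses only \eqref{eq:delta}, so by \eqref{eq:mom} it also applies from later starting times.

Halving $\gamma$ lowers $a^+_\gamma$ and raises $a^-_\gamma$, so both monotone limits exist. The functions $\exp(a^\pm_\gamma(t)h_t^{a^\pm_\gamma})$ are obtained from $e^{g_0}$ and $e^{e^{-\gamma}g_0}$ by the same sequence of maps $P_s$ and $u\mapsto u^{e^{-\gamma}}$. Now $P_s$ contracts $L^1$, and $\|u^\theta-\tilde u^\theta\|_1\le\|u-\tilde u\|_1^\theta$ for $\theta\le1$. The $L^1$ distance between the two functions is therefore at most
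\[
\|e^{g_0}-e^{e^{-\gamma}g_0}\|_1^{a^+_\gamma(t)},
\]
which tends to $0$ with $\gamma$. So the two limits agree.

\emph{Existence.} For a step schedule $a$, the function $U_t=\exp(e^{-t}h^a_t)$ satisfies
\[
\partial_tU=\cL U-U\log U+e^{-t}(a(t)-e^{-t})\,U|\nabla h^a|^2 .
\]
It\^o's formula gives $U_t\ge P_tU_0-\int_0^tP_{t-s}(U_s\log U_s)ds$ for $a=a_\gamma^+$, and the opposite inequality for $a=a^-_\gamma$. When $e^\gamma<1+\delta$, localisation is removed by Doob's inequality: on each step, $U$ along the diffusion is a power, with exponent at most $e^\gamma$, of a martingale bounded in $L^{1+\delta}$.

By dominated convergence, $u_t=\exp(e^{-t}h_t)$ satisfies this Duhamel formula with equality. By \eqref{eq:sand} it attains $e^{g_0}$ in $L^1$, and for $t>0$ it is locally bounded above and away from zero. Interior parabolic regularity makes it a classical solution of $\partial_tu=\cL u-u\log u$. Normalising $\pi u_t$ gives a solution of \eqref{eq:wfr}.

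\emph{Uniqueness.} Let $\tilde\mu$ be a solution. Set $\tilde u=Z\tilde\mu/\pi$, where $(\log Z)'=-\log Z-\KL(\tilde\mu_t\|\pi)$ and $Z_0=1$. With $\omega(x)=-x\log x$, we have $\partial_t\tilde u=\cL\tilde u+\omega(\tilde u)$ and $\frac d{dt}\E_\pi\tilde u=\E_\pi\omega(\tilde u)$.

Put $\tilde h=e^t\log\tilde u$. As long as $m\le e^{-t}$, the function $z=e^{m\tilde h}$ is a positive supersolution of $\partial_tz=\cL z$, so $z_t\ge P_{t-s}z_s$. Hence $\tilde h\ge h^{a^-_\gamma}$ for all $\gamma$, and $\tilde u\ge u$. Since $\omega$ is subadditive and concave, $y=\E_\pi(\tilde u-u)\ge0$ satisfies $y(t)\le\int_0^t\omega(y(s))ds$. Osgood's lemma gives $y\equiv0$. \qed

\subsection{Proof of Proposition~\ref{prop:var}}

Let a dot denote $\partial_\sigma$. Consider an interval $[s,t)$ on which $a$ and $b$ are constant, and let $m=m(\sigma)$ be the interpolated value. Suppose inductively that $h_s$ is absolutely continuous in $\sigma$ at a.e.\ point. We have $\dot h_s\ge0$, and
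\[
\int_0^1me^{mh_s}\dot h_s\,d\sigma=\big[e^{mh_s}\big]_{\sigma=0}^{\sigma=1}-\int_0^1\dot m\,h_se^{mh_s}d\sigma
\]
is $\pi$-integrable by \eqref{eq:mom}. By Fubini's theorem we may differentiate $e^{mh_t}=P_{t-s}e^{mh_s}$. This gives
\[
\dot h_t=Q_{s,t}\dot h_s+\frac{\dot m}m(Q_{s,t}h_s-h_t)=Q_{s,t}\dot h_s+\dot m\int_s^tQ_{r,t}|\nabla h_r|^2dr,
\]
where the last step is \ref{P4} with $F(x)=x\log x$. Induction gives \eqref{eq:varh}.

With $Z=\E_\pi e^{\theta h_T}$ we have $\KL(\rho\|\pi)=\theta\E_\rho h_T-\log Z$ and $\KL(\pi\|\rho)=\log Z-\theta\E_\pi h_T$. Differentiating gives $\dot D=\theta^2\langle\dot h_T,\Xi\rangle$, which is \eqref{eq:varD}. Fubini's theorem applies here too. Indeed $|\Xi|\le Ck(h_T)$ with $k(y)=1+(1+|y|)e^{\theta y}$, and $\int_0^1k(h_T)\dot h_Td\sigma=\int_{h_T^b}^{h_T^a}k(y)dy$ is $\pi$-integrable by \eqref{eq:mom}. \qed

\section{Estimates for general targets}

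\subsection{Proof of Proposition~\ref{prop:short}}\label{app:short}

Let $T=n\gamma\to0$ and $\theta=e^{-T}$. All limits below are uniform over $s\le t\le T$ and over step schedules with $a\ge\theta$ on $[0,T)$.

For the diffusion started at $x$ and driven by a Brownian motion $B$, Gronwall's lemma gives
\[
\sup_{r\le T}|X_r-x|\le CT(1+|x|)+C\sup_{r\le T}|B_r| .
\]
Hence, for each $q$ and all small $T$, $\E_x\exp(q\sup_{r\le T}|X_r|^2)\le e^{C_q(1+|x|^2)}$. By \eqref{eq:sand}, $|h_t|\le C(1+|x|^2)$ and $h_t\to g_0$ locally uniformly.

Conditionally on $X_t=x$, the weight $M_{s,t}$ in \eqref{eq:FK} therefore has second moment at most $e^{C(1+|x|^2)}$. It tends to $1$ in $L^2$, locally uniformly in $x$. By Jensen's inequality,
\[
Q_{s,t}|x|^2\le\log Q_{s,t}e^{|x|^2}\le C(1+|x|^2).
\]
Consequently, if a family of functions has uniformly quadratic growth and converges locally uniformly to a continuous limit, then its image under $Q_{s,t}$ has the same properties and the same limit.

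By \eqref{eq:grad}, $|\nabla h_s|\le C(1+|x|)$ and $\nabla h_s\to\nabla g_0$ locally uniformly. Thus $Q_{s,T}|\nabla h_s|^2\to|\nabla g_0|^2$ in every $L^p$. The function $\Xi$ converges pointwise to its value at $T=0$, and is bounded in $L^{1+\delta/2}$ by \eqref{eq:mom}. So $K(s,T)\to\mathcal R_D$.

Apply \eqref{eq:varD} to the pairs $(a^+_\gamma,a^+_{\gamma'})$ and $(a^+_{\gamma'},a^-_\gamma)$, and let $\gamma'=2^{-j}\gamma\to0$. The expansions follow because $\int_0^T|a^\pm_\gamma(s)-e^{-s}|ds=\frac12n\gamma^2(1+o(1))$.

As observed in \cite{CP}, $\E_{\mu_0}|\nabla g_0|^2-\E_\pi|\nabla g_0|^2$ is the integral over $\tau$ of the covariance in \eqref{eq:cov}. So \eqref{eq:cov} makes both constants $\mathcal R_D$ negative. \qed

\subsection{Proof of Proposition~\ref{prop:rate}}\label{app:long}

It suffices to treat step schedules with uniform constants. Indeed, along the staircase approximation of a general schedule, $h_t$ converges in every $L^p$. The profiles are then Cauchy by \eqref{eq:profile}, and the gradient bound passes to the limit by weak lower semicontinuity.

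Fix $p\ge6$. Constants and the meaning of ``large'' may depend on $p$, but not on the schedule. By \eqref{eq:mom}, for each $q$ we have $\E_\pi e^{q|h_t|}\le C_q$ for large $t$.

\emph{Step 1: $\bar h$ becomes small.} By \ref{P4} with $F(x)=x^{-1/m}$, for large $s\le t$,
\begin{equation}\label{eq:energy}
\int_s^t\E_\pi\big[e^{-h_r}|\nabla h_r|^2\big]dr\le\E_\pi e^{-h_s}-\E_\pi e^{-h_t}\le C .
\end{equation}
We have $|h(x)-h(y)|\le2|e^{-h(x)/2}-e^{-h(y)/2}|\,e^{(|h(x)|+|h(y)|)/2}$. With the Cauchy--Schwarz and Poincar\'e inequalities this gives
\[
\|\bar h_r\|_1^2\le C\,\Var_\pi(e^{-h_r/2})\le C\,\E_\pi[e^{-h_r}|\nabla h_r|^2].
\]
So $\int_s^\infty\|\bar h_r\|_1^2dr\le C$. Since $\|\bar h_r\|_{2p}\le C$, interpolation shows the following. For each $\epsilon>0$, every sufficiently long interval of large times contains a time $s_0$ with $\|\bar h_{s_0}\|_p\le\epsilon$.

\emph{Step 2: the profile.} By \eqref{eq:sand} and $\log y\le y-1$,
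\begin{equation}\label{eq:quad}
0\le h_{s+\tau}-P_\tau h_s\le P_\tau(e^{\bar h_s}-1-\bar h_s)\le P_\tau(\bar h_s^2e^{|\bar h_s|}).
\end{equation}
For large $\tau$, $P_\tau$ is a contraction from $L^{p/3}$ to $L^p$. So for all large $s$ and $\tau$,
\[
\|\bar h_{s+\tau}-P_\tau\bar h_s\|_p\le C_1\|\bar h_s\|_p^2 .
\]
By \ref{P3}, we can fix such a $\tau$ with $\|P_\tau\bar f\|_p\le\frac12e^{-2\lambda\tau/3}\|\bar f\|_p$ for invariant $f$. By Step 1, we can choose $s_0\le C$ with $C_1\|\bar h_{s_0}\|_p\le\frac12e^{-2\lambda\tau/3}$.

Let $s_k=s_0+k\tau$ and $e_k=\bar h_{s_k}-P_\tau\bar h_{s_{k-1}}$. By induction, $\|\bar h_{s_k}\|_p\le e^{-2\lambda k\tau/3}\|\bar h_{s_0}\|_p$. Hence $\|e_k\|_p\le Ce^{-4\lambda k\tau/3}\|\bar h_{s_0}\|_p^2$, and the series
\begin{equation}\label{eq:Phi}
\Phi^a=e^{\lambda s_0}\Pi h_{s_0}+\sum_{k\ge1}e^{\lambda s_k}\Pi e_k
\end{equation}
converges, with $\|\Phi^a\|_p\le C$. For $t\in[s_{k+1},s_{k+2})$ we have, in $L^p$,
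\[
\bar h_t=P_{t-s_0}\bar h_{s_0}+\sum_{j=1}^kP_{t-s_j}e_j+O(e^{-4\lambda t/3}).
\]
Applying \ref{P3} to each term and using $\kappa<\lambda/3$ gives $\|e^{\lambda t}\bar h_t-\Phi^a\|_p\le Ce^{-\kappa t}$. Together with \eqref{eq:quad}, this yields for large $s\le t$
\begin{equation}\label{eq:decay}
\|\bar h_s\|_p\le Ce^{-\lambda s},\qquad 0\le\E_\pi h_t-\E_\pi h_s\le Ce^{-2\lambda s}.
\end{equation}
Since $p$ is arbitrary, Taylor expansion gives $D(\rho)=\frac12\theta^2\|\bar h_t\|_2^2+O(\theta^3e^{-3\lambda t})$. This proves the bounds on the first and third terms of \eqref{eq:profile}. The bound on $J$ follows for large $n\gamma$. For bounded $n\gamma$ it follows from \eqref{eq:mom}.

\emph{Step 3: $Q$ is close to $P$.} By \eqref{eq:FK} and \eqref{eq:decay}, $\|\log M_{s,t}\|_{L^q}\le C_qe^{-\lambda s}$ for each $q$ and large $s\le t$. By Jensen's inequality, $\E e^{q|\log M_{s,t}|}\le C_q$. Hence $\|M_{s,t}-1\|_{L^q}\le C_qe^{-\lambda s}$. We deduce
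\begin{align}
\|(Q_{s,t}-P_{t-s})w\|_2&\le Ce^{-\lambda s}\|w\|_4&&\text{for all }t\ge s,\label{eq:Q1}\\
\|(Q_{s,t}-P_{t-s})w\|_p&\le Ce^{-\lambda s}\|w\|_{3/2}&&\text{for }t-s\ge\tau_p,\label{eq:Q2}
\end{align}
where $\tau_p$ is a large constant. The first bound is H\"older's inequality. For the second, the conditional H\"older inequality gives
\[
|(Q_{s,t}-P_{t-s})w|(X_t)\le\E\big[|M_{s,t}-1|^5\mid X_t\big]^{1/5}\big(P_{t-s}|w|^{5/4}\big)^{4/5}(X_t).
\]
By \ref{P1}, the last factor has $L^{2p}$ norm at most $\|w\|_{3/2}$ once $t-s$ is large.

\emph{Step 4: gradients.} By \eqref{eq:decay} and Jensen's inequality, the middle term of \eqref{eq:energy} is at most $Ce^{-2\lambda s}$. Also $\|\nabla h\|_{3/2}\le\|e^{-h/2}\nabla h\|_2\|e^{h/2}\|_6$. So for large $t$ there is $r\in[t-\tau_p-1,t-\tau_p]$ with $\|\nabla h_r\|_{3/2}\le Ce^{-\lambda t}$. By \eqref{eq:grad}, $|\nabla h_t|\le CQ_{r,t}|\nabla h_r|$. Then \eqref{eq:Q2} and \ref{P1} give $\|\nabla h_t\|_p\le Ce^{-\lambda t}$, for every $p$.

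By \ref{P4} with $F=-\log$, we have $h_t=P_1h_{t-1}+\int_{t-1}^ta(r)P_{t-r}|\nabla h_r|^2dr$. Hence, by \ref{P2},
\[
\|\nabla h_t-\nabla P_1\bar h_{t-1}\|_p\le C\int_{t-1}^t(t-r)^{-1/2}\|\nabla h_r\|_{2p}^2dr\le Ce^{-2\lambda t}.
\]
Finally, Step 2 and \ref{P2} give $\|e^{\lambda t}\nabla P_1\bar h_{t-1}-\nabla\Phi^a\|_p\le Ce^{-\kappa t}$. \qed

\subsection{Asymptotics of the kernel}

\begin{lemma}\label{lem:K}
Expansion \eqref{eq:K} holds uniformly over step schedules, $\theta\in(0,1]$ and $T\ge s$.
\end{lemma}

\begin{proof}
The operators $P$ and $Q$ fix constants, so they act on the invariant functions in $L^2$ modulo constants. On this space $\|e^{\lambda\tau}P_\tau\|\le1$.

Cut $[s,T]$ into one initial interval shorter than $\tau=\tau_6$, followed by intervals $[r,r+\tau]$. By \eqref{eq:Q2}, $e^{\lambda\tau}Q_{r,r+\tau}$ differs from $e^{\lambda\tau}P_\tau$ by at most $Ce^{-\lambda r}$ in operator norm. These errors sum to at most $Ce^{-\lambda s}$, so the two products differ by at most $\exp(Ce^{-\lambda s})-1$. Using \eqref{eq:Q1} on the initial interval, we obtain for invariant $w$
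\[
e^{\lambda(T-s)}\big\|\overline{Q_{s,T}w}-P_{T-s}\bar w\big\|_2\le Ce^{-\lambda s}\|w\|_4 .
\]
Take $w=e^{2\lambda s}|\nabla h_s|^2$, which equals $|\nabla\Phi^a|^2+O(e^{-\kappa s})$ in $L^4$. The function $\Xi$ has mean zero, and Taylor expansion gives $\|\Xi-\bar h_T\|_2\le Ce^{-2\lambda T}$. Thus $e^{\lambda T}\Xi=\Phi^a+O(e^{-\kappa T})$ in $L^2$. Therefore
\[
e^{\lambda(2T+s)}K(s,T)=\big\langle e^{\lambda(T-s)}P_{T-s}\overline{|\nabla\Phi^a|^2},\Phi^a\big\rangle+O(e^{-\kappa s})=\langle|\nabla\Phi^a|^2,\Phi^a\rangle+O(e^{-\kappa s}).
\]
Identity \eqref{eq:cube} concludes the proof.
\end{proof}

\section{Radial and product targets}\label{app:global}

We first consider one block and regard invariant functions as functions of $r$. We take $G=O(d_j)$ for type (a) and $G$ trivial for type (b). Along the Langevin diffusion, $r$ is a one-dimensional diffusion with drift $\beta$, reflected at $0$ in type (a). We use two facts.
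\begin{itemize}
\item Transition kernels of one-dimensional diffusions are totally positive of order two \cite{KM}. So $P_t(kw)/P_tk$ is nondecreasing whenever $k>0$ and $w$ is nondecreasing. Hence $Q_{s,t}$ preserves monotonicity. Also, if two initial data differ by a nondecreasing function, so do the corresponding solutions of \eqref{eq:rec}.
\item Two nonconstant nondecreasing functions of $r$ have strictly positive covariance under any law equivalent to $\pi$. This is Chebyshev's inequality.
\end{itemize}

The Euler scheme argument in the next lemma is standard for convex orders \cite{BR}. Related log-concavity results appear in \cite[Appendix A]{CG}.

\begin{lemma}\label{lem:convex}
Suppose $\beta$ is convex. The map $f\mapsto\log P_te^f$ preserves the class of concave nonincreasing functions. Whenever finite, it also preserves the class of convex nondecreasing functions.
\end{lemma}

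\begin{proof}
Suppose first that $\beta$ is Lipschitz. Consider the Euler scheme $R_{k+1}=R_k+\Delta\beta(R_k)+\sqrt{2\Delta}\,\xi_k$, with $\Delta=t/N$ and independent standard Gaussian $\xi_k$. In type (a), take the positive part at each step. For small $\Delta$, the maps $r\mapsto r+\Delta\beta(r)$ and $r\mapsto r_+$ are convex and nondecreasing. So $R_N$ is jointly convex in $(R_0,\xi)$ and nondecreasing in $R_0$.

If $f$ is concave and nonincreasing, then $e^{f(R_N)-|\xi|^2/2}$ is log-concave in $(R_0,\xi)$. Marginals of log-concave functions are log-concave \cite{Pre}, so $\log\E e^{f(R_N)}$ is concave in $R_0$. If $f$ is convex and nondecreasing, $\log\E e^{f(R_N)}$ is convex by H\"older's inequality.

The scheme converges in law \cite{Slo} and has exponential moments bounded uniformly in $N$. This proves the claim for concave $f$ bounded above and for Lipschitz convex $f$. Monotone approximation from below removes these restrictions.

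In type (a) with $d_j\ge2$, replace $\beta$ on $[0,\epsilon]$ by its tangent at $\epsilon$. The new drift is convex, Lipschitz and no larger than $\beta$. The modified process lies below the original one and agrees with it until it reaches $\epsilon$. The original process never reaches $0$, so dominated convergence applies as $\epsilon\to0$.
\end{proof}

\begin{lemma}\label{lem:nonzero}
If $g_0$ is a nonconstant monotone function of $r$, then for every schedule $\Phi^a$ is nonzero and monotone in the same direction. Convexity of $\beta$ is not needed.
\end{lemma}

\begin{proof}
Monotonicity passes from $h_t$ to $\Phi^a$. Bounded nondecreasing functions span a dense subspace of the invariant functions, so $\phi=\Pi\chi_0\ne0$ for some such $\chi_0$. Since $\phi=\lim e^{\lambda t}P_t\bar\chi_0$, it is nondecreasing.

Suppose $g_0$ is nonincreasing; the other case is symmetric. Choose a smooth, nonconstant, nonincreasing $\chi$ with $\chi'$ compactly supported in $\{g_0'<0\}$. For small $\epsilon$, the function $\epsilon\chi-g_0$ is nondecreasing. Let $\Phi_\epsilon$ be the profile for the initial datum $\epsilon\chi$. Then $\Phi_\epsilon-\Phi^a$ is nondecreasing.

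The solution started from $\epsilon\chi$ is bounded by $\epsilon\|\chi\|_\infty$. So Step 2 of Appendix~\ref{app:long} applies with $s_0=0$, and \eqref{eq:Phi} gives $\Phi_\epsilon=\epsilon\Pi\chi+O(\epsilon^2)$, uniformly in the schedule. By Chebyshev's inequality, for small $\epsilon$,
\[
\langle\Phi^a,\phi\rangle\le\langle\Phi_\epsilon,\phi\rangle=\epsilon\langle\chi,\phi\rangle+O(\epsilon^2)<0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:global}]
All the dynamics factorise over the blocks, and $D$ is additive. Statement (ii) says that the ratios $\rho/\pi$ are ordered in the convex order under $\pi$, and this order is preserved by products of independent nonnegative variables. So it suffices to treat one block with $f$ nonconstant. We give the concave case. In the convex case $h_T$ and $\Phi$ are nondecreasing while their squared gradients remain nondecreasing, so the conclusions are reversed.

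\emph{Convex order.} By Lemma~\ref{lem:convex}, $h_s$ is concave and nonincreasing for every schedule. For step schedules, $|\nabla h_s|^2$ and hence $Q_{s,T}|\nabla h_s|^2$ are therefore nondecreasing. By \eqref{eq:varh}, $h^a_T-h^b_T$ is nondecreasing when $a\ge b$, and this passes to staircase limits. It follows that $\rho^a(r\le z)\le\rho^b(r\le z)$ for all $z$.

Write $u^a=\rho^a/\pi$. The set $A=\{u^a>k\}$ is a lower interval in $r$. Hence, for all $k$,
\[
\E_\pi(u^a-k)_+=\rho^a(A)-k\pi(A)\le\rho^b(A)-k\pi(A)\le\E_\pi(u^b-k)_+ .
\]
Both ratios have mean $1$, so this is the convex order. This proves (ii).

\emph{Strict inequalities.} The semigroup is analytic on $L^p$ for $1<p<\infty$ \cite{Stein}, so each $P_t$ is injective there. By Lemma~\ref{lem:apriori}, this applies to each step of \eqref{eq:rec}. Hence $h_s$ is never constant, and $Q_{s,T}|\nabla h_s|^2$ is nonconstant whenever $|\nabla h_s|^2$ is.

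In type (a), $|\nabla h_s|^2$ is nonconstant because it vanishes at the origin. In type (b), it is constant only when $h_s$ is affine. The set of such $s$ is closed. It contains no interval, since \eqref{eq:hj} would then force $\beta$ to be affine.

By Chebyshev's inequality, $K(s,T)\le0$ for all $s$, with strict inequality on a dense open set. By \eqref{eq:varD} and (ii), with $T=n\gamma$ and $\theta=e^{-T}$,
\[
0<D(\nu_n)<D(\rho^{a^+_{\gamma/2}})\le D(\mu_{n\gamma})\le D(\rho^{a^-_{\gamma/2}})<D(\eta_n).
\]

\emph{Uniformity in $n$.} The profile $\Phi$ of the exact flow is concave and nonincreasing, and it is nonzero by Lemma~\ref{lem:nonzero}. It is not affine in $r$. In type (a) this is because it is $C^1$ at the origin, and in type (b) because $\cL\Phi=-\lambda\Phi$. Chebyshev's inequality and \eqref{eq:cube} give $S<0$.

Apply Theorem~\ref{thm:main} with $c(t)=e^{-t}$ and $t=n_0\gamma$ large. Let $\tilde\nu_n$ and $\tilde\eta_n$ be the results of $n-n_0$ split steps started from $\mu_{n_0\gamma}$. Then there is $\varepsilon>0$ such that, for all $n>n_0$,
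\[
(1+\varepsilon)D(\tilde\nu_n)\le D(\mu_{n\gamma})\le(1-\varepsilon)D(\tilde\eta_n).
\]
The schedule of $\tilde\nu_n$ lies below $a^+_\gamma$, and that of $\tilde\eta_n$ lies above $a^-_\gamma$. By the convex order, $D(\nu_n)\le D(\tilde\nu_n)$ and $D(\tilde\eta_n)\le D(\eta_n)$. The strict inequalities cover the finitely many $n\le n_0$, after decreasing $\varepsilon$.
\end{proof}

\section{Non-vanishing of the third moment}\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}(i)]
We need three properties: $\lambda$ is simple, $\E_\pi[\phi^3]\ne0$, and $\E_{\mu_0}[\phi]\ne0$.

Replacing $\pi$ by $\pi e^W$ preserves Assumption~\ref{ass:lsi}, with a locally uniform LSI constant \cite[Proposition 5.1.6]{BGL}. It adds the relatively bounded term $\nabla W\cdot\nabla$ to $\cL$. So analytic perturbation theory for isolated eigenvalues applies in $L^2$ \cite[Chapter VII]{Kato}. By \ref{P1}, the normalised eigenfunctions are locally bounded in every $L^p$. A simple eigenfunction is therefore continuous in $W$ in every $L^p$, and its third moment can be differentiated under the integral. In particular, the three properties together define an open set. We show that each can be achieved in turn by an arbitrarily small perturbation.

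\emph{Simplicity.} This is the usual splitting argument, cf.\ \cite{Uhl}. Let $\phi_1,\dots,\phi_k$ be an orthonormal basis of the eigenspace, with $k\ge2$. Under the perturbation $\epsilon W$, the first-order shifts of $\lambda$ are the eigenvalues of the matrix
\[
-\langle\phi_i,\nabla W\cdot\nabla\phi_j\rangle=\tfrac12\langle W,\cL(\phi_i\phi_j)\rangle .
\]
Suppose this matrix were scalar for all $W\in C_c^\infty$. Then $\phi_1\phi_2$ and $\phi_1^2-\phi_2^2$ would be constant. Both have mean zero, so $\phi_1=\phi_2=0$, which is impossible. Hence a small perturbation lowers the multiplicity, and finitely many make $\lambda$ simple.

\emph{Third moment.} Suppose $\lambda$ is simple and $\E_\pi[\phi^3]=0$. By \ref{P3}, the function
\[
\psi=\frac1\lambda-\int_0^\infty e^{\lambda t}P_t(\phi^2-1)\,dt
\]
lies in every $L^p$. It is orthogonal to $\phi$ and solves $(\cL+\lambda)\psi=\phi^2$, so it also lies in $H^1(\pi)$. Differentiating the eigenvalue equation in $\epsilon$ gives $(\cL+\lambda)\dot\phi=-\nabla W\cdot\nabla\phi-\dot\lambda\phi$. Therefore
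\[
\ell(W):=\frac d{d\epsilon}\Big|_{\epsilon=0}\E_\pi[\phi_\epsilon^3e^{\epsilon W}]=\E_\pi[W\phi^3]-3\,\E_\pi[\psi\,\nabla W\cdot\nabla\phi].
\]
It suffices to show that $\ell$ does not vanish on $C_c^\infty$. If it did, it would vanish on $W^{1,3/2}(\pi)$ by density.

First take $W=\phi\,k_j(\psi)$, where $k_j(y)=\min(1,j\max(-y,0))$. The term containing $\psi k_j'(\psi)$ tends to $0$ as $j\to\infty$, by dominated convergence. We obtain
\[
\E_\pi\big[(\phi^4-3\psi|\nabla\phi|^2)\mathbf 1_{\{\psi<0\}}\big]=0 .
\]
Both terms are nonnegative, so $\phi=0$ a.e.\ on $\{\psi<0\}$. Thus $\psi\phi^2\ge0$.

Now take $W=\phi$. Since $2|\nabla\phi|^2=(\cL+\lambda)\phi^2+\lambda\phi^2$,
\[
\ell(\phi)=-\tfrac12\E_\pi[\phi^4]-\tfrac{3\lambda}2\E_\pi[\psi\phi^2]<0,
\]
which is a contradiction.

\emph{Initial law.} The derivative of $\E_{\mu_0}[\phi e^{\epsilon W_0}]$ at $\epsilon=0$ is $\E_{\mu_0}[\phi W_0]$. This is nonzero for some $W_0\in C_c^\infty$.
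\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}(ii)]
Let $g_0$ be nonincreasing in $|x|$. By Lemma~\ref{lem:nonzero}, $\Phi$ is even, nonzero and nonincreasing on $[0,\infty)$. It has mean zero, so
\[
\pi(x)\Phi'(x)=-\lambda\int_0^x\Phi\,d\pi<0\qquad\text{for all }x>0 .
\]
Two integrations by parts give $\lambda\E_\pi[\Phi\,\Phi'^2]=\frac23\E_\pi[(\Phi'^3)']=\frac23\E_\pi[V_\pi'\,\Phi'^3]$. With \eqref{eq:cube},
\[
\E_\pi[\Phi^3]=\frac4{3\lambda^2}\,\E_\pi\big[V_\pi'\,\Phi'^3\big].
\]
This is negative, because $xV'_\pi(x)\ge0$ and $V'_\pi\not\equiv0$. If $g_0$ is nondecreasing in $|x|$, the sign of $\Phi'$ is reversed, and so is the sign of $S$.
\end{proof}

\end{document}
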